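\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Closed-loop stability of ADHDP with an exact actor]{A fully trained ADHDP critic with an exact actor almost surely stops failing on symmetric plants with a margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a closed-loop stability result for Action-Dependent Heuristic Dynamic Programming (ADHDP) driven by a binary failure signal. The critic is a bias-free tanh network with one hidden layer and scaled inputs, and both of its layers follow plain gradient descent. We assume that the actor attains its objective exactly and that the single-input plant and its random data are symmetric under a change of sign. We also assume a margin: a failure occurs only at a step where the action is a fixed distance from some unknown feedback that is linear in the measured signals. Then only finitely many failures occur, almost surely, for every width, learning rate and discount factor, and for all initial weights with a nonzero output layer. The number of failures and the size of the weights obey a power-law tail bound that does not depend on the dimension. No prior bound on the weights, model, control direction or stabilizing initial controller is needed. The proof shows that the design succeeds without learning the cost-to-go: it acts as a perceptron whose labels are coin flips. For one hidden node and noisy sensors we also treat delayed failure, provided a ball of linear gains is safe. The slow rate is real: on a standard scalar benchmark the expected number of failures can be infinite.
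\end{abstract}

\maketitle

\section{Introduction}

Adaptive Dynamic Programming (ADP) aims at controllers that learn to operate an unknown plant from a scalar evaluation of their own behavior (Werbos, 1992). Its classical experiment is learning from failure. The plant runs until it leaves an allowed region, the learner is penalized, and a new trial begins (Barto, Sutton \& Anderson, 1983). ADHDP in the direct form of (Si \& Wang, 2001) is a widely used design of this kind. Its critic $\hat J(x,u)$ is a multi-layer perceptron (MLP) trained on a temporal difference, and its actor is trained to bring $\hat J$ to the success value $0$.

The main theoretical goal for such designs is stability of the total system, the plant included (Werbos, 1998). The available results for ADHDP stop short of it. Boundedness of the weights was studied for frozen hidden layers in (Liu, Sun, Si, Guo \& Mei, 2012), and for adaptation in all layers in (Sokolov, Kozma, Werbos \& Werbos, 2015), which is our starting point. In the latter work the ultimate bound is built from assumed upper bounds on the state and on the weights themselves, and no conclusion is drawn about the plant. The state bound in (Zhao, Si \& Sun, 2020) is for frozen hidden layers. It uses the undiscounted cost-to-go of the applied control as a Lyapunov function, which presupposes that this cost is finite. Related designs admit counterexamples (Fairbank \& Alonso, 2012; Osinenko, Yaremenko \& Osokin, 2021).

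In neighboring fields, guarantees rest on additional structure. Neural adaptive control with trained inner layers uses a signed tracking error and adds damping or projection to the update (Lewis, Ye\c{s}ildirek \& Liu, 1996; Patil, Le, Greene \& Dixon, 2022). A critic can be forced to be a Lyapunov function when the model is known (Osinenko, 2026). Neural temporal difference learning has been analyzed under fixed sampling distributions, mostly for very wide networks (Cai, Yang, Lee \& Wang, 2019; Brandfonbrener \& Bruna, 2020; Settai, Kozuno \& Ito, 2026). The closest result at arbitrary width is the mistake bound of (Brutzkus, Globerson, Malach \& Shalev-Shwartz, 2018). It concerns supervised learning with true labels, leaky rectifiers and a frozen output layer.

In this paper we prove that the critic update of (Sokolov et al., 2015), applied to both layers, almost surely ends the failures after finitely many trials. The result holds for every width, learning rate and discount factor, and for all initial weights with a nonzero output layer. Boundedness of the critic weights is part of the conclusion. We consider single-input plants, a binary signal and scaled critic inputs, and we need three assumptions. The problem is symmetric under a change of sign. The actor completes its internal iterations, so that $\hat J=0$. Finally, actions close to an unknown feedback, linear in the measured signals, never trigger a failure. We know of no earlier closed-loop guarantee for this update that does not assume bounded weights or finite cost. For one hidden node and noisy sensors, the last assumption can be replaced by the existence of a ball of safe gains, which allows a failure to come long after its cause.

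The proof also identifies why the design works. Under these assumptions each failure moves the weights along the gradient of $\hat J$ with a sign that is a fair coin. For one hidden node this is the perceptron (Novikoff, 1962) with guessed labels. Its updates are orthogonal to the weight vector, so the norm grows at most like $\sqrt k$ in $k$ failures. One coordinate performs a random walk, which eventually exceeds every multiple of $\sqrt k$. Hence the failures must stop. For a wider network we apply this argument to each hidden node separately, and we show that the output layer cannot keep the hidden layer saturated.

Several ideas have a history. Random change that ceases on success goes back to (Ashby, 1952), and stabilization by search to (Nussbaum, 1983; M\aa rtensson, 1985). Finitely convergent algorithms of perceptron type, later applied to adaptive control, were developed in (Yakubovich, 1966). Orthogonality of the update to the parameter vector was exploited for self-tuning regulators in (Becker, Kumar \& Wei, 1985). Exit times from square-root boundaries were studied in (Breiman, 1967).

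Section 2 describes the design, and Section 3 reduces its learning rule to a recursion over trials. Section 4 contains the stability theorems. Section 5 applies them to a scalar plant and to the cart-pole, and Section 6 lists what remains open.

\section{Foundations of ADHDP control with a failure signal}

\subsection{Basic definitions}

The plant and its measurement are
\begin{equation}\label{plant}
x(t+1)=f(x(t),u(t),d(t)),\qquad z(t)=h(x(t),d(t))\in\R^m,
\end{equation}
where $u$ is a scalar action and $d$ is a disturbance, possibly absent. The measurement is scaled so that $\|z(t)\|\le1$. It may be the state itself or a vector of nonlinear features. All maps are measurable, and $f$ is unknown to the controller. We allow $u\in[-\infty,\infty]$. An infinite command means full force if the actuator saturates, and it counts as a failure otherwise.

Operation is divided into trials $k=0,1,\dots$. A \emph{failure} occurs at time $t$ if $(x(t),u(t),d(t))$ lies in a given set $\mathcal B$. The reinforcement is $r(t)=-1$ at a failure and $r(t)=0$ otherwise. A trial ends at its first failure or at a fixed time limit, which may be infinite. The random \emph{data} of trial $k$ are $\omega_k=(x(0),d(0),d(1),\dots)$.

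\begin{assumption}[Symmetry]\label{sym}
The maps $f$ and $h$ are odd, and $\mathcal B=-\mathcal B$. Given the earlier trials, $\omega_k$ and $-\omega_k$ have the same distribution.
\end{assumption}

Apart from this symmetry, the distribution of $\omega_k$ may depend on the earlier trials in any way.

\subsection{Action network}

The actor minimizes $E_a(t)=\frac12\hat J(t)^2$ by internal iterations at each time step. We study the case in which these iterations reach their goal.

\begin{assumption}[Exact actor]\label{act}
At every step the action satisfies $\hat J(t)=0$. Given the earlier trials, $u(t)$ is an odd function of the measurements $z(0),\dots,z(t)$ of the current trial.
\end{assumption}

Nothing else about the actor is used. It may be a bias-free network trained to completion, or a one-dimensional root finder.

\subsection{Critic network}

The critic is an MLP with $N$ hidden nodes and no biases:
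\begin{equation}\label{critic}
\hat J=\sum_{j=1}^N a_j\,\sigma(w_j\cdot y),\qquad
\sigma(q)=\frac{1-e^{-q}}{1+e^{-q}},\qquad
y=\frac{(z,u)}{\sqrt{1+u^2}} .
\end{equation}
For $u=\pm\infty$ we set $y=(0,\pm1)$. The vector $a\in\R^N$ and the vectors $w_j\in\R^{m+1}$ are $\hat w_c^{(2)}$ and the rows of $\hat w_c^{(1)}$ in (Sokolov et al., 2015). The only change to that critic is the scaling of the input, which gives $\|y\|\le1$. We write
\[
\phi_j=\sigma(w_j\cdot y),\qquad g_j=a_j\sigma'(w_j\cdot y)=\tfrac12a_j(1-\phi_j^2).
\]

Assumption \ref{act} can be met for all weights. Indeed, $\hat J$ is continuous in $u\in[-\infty,\infty]$ and takes opposite values at the two ends, so it has a root. For an odd selection, take the largest root if the first nonzero coordinate of $z$ is positive, the smallest root if it is negative, and $u=0$ if $z=0$.

\section{Gradient-descent learning algorithm}

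\subsection{Adaptation of the critic network}

The critic error is $e_c(t)=\alpha\hat J(t)+r(t)-\hat J(t-1)$. Here $0<\alpha\le1$ is the discount factor, and $\hat J(t-1)$ is the stored previous output, equal to $0$ at the start of a trial. As in (Sokolov et al., 2015), the critic takes one gradient step on $\frac12e_c(t)^2$ with rate $l_c>0$, differentiating $\hat J(t)$ only:
\begin{equation}\label{update}
\Delta a=-l_c\alpha\,e_c(t)\,\phi(t),\qquad
\Delta w_j=-l_c\alpha\,e_c(t)\,g_j(t)\,y(t).
\end{equation}
If the failure at time $t$ is detected from $x(t+1)$, the step is taken at that moment with the stored input $y(t)$, so no model is required.

Under Assumption \ref{act} we have $e_c(t)=r(t)$. The weights are therefore constant during a trial. At a failure they change by $\eta\nabla\hat J$, where $\eta=\alpha l_c$.

\subsection{The recursion over trials}

Let $a_k$ and $w_{j,k}$ be the weights during trial $k$. The initial weights are fixed. For the analysis only, introduce independent fair signs $s_0,s_1,\dots$, independent of all trials. Put $\bar\omega_k=s_k\omega_k$, and let $\F_k$ be generated by the trials before $k$, by $s_0,\dots,s_{k-1}$ and by $\bar\omega_k$. By Assumption \ref{sym}, the conditional law of $\bar\omega_k$ given the past is the same for both values of $s_k$. Hence $s_k$ is independent of $\F_k$.

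By Assumptions \ref{sym} and \ref{act}, negating the data of a trial negates its states, actions and critic inputs, and leaves its failure time unchanged. So the event that trial $k$ fails belongs to $\F_k$. On this event the critic input at the failure is $s_ky_k$, where $y_k$ is the input computed from $\bar\omega_k$ and is $\F_k$-measurable.

Let $\phi_k$ and $g_k$ be the vectors $\phi$ and $g$ evaluated at $y_k$. Set $y_k$, $\phi_k$ and $g_k$ to zero if trial $k$ does not fail, or if it never starts because an earlier trial lasts forever. Since $\sigma$ is odd and $\sigma'$ is even, (\ref{update}) becomes
\begin{equation}\label{rec}
a_{k+1}=a_k+\eta s_k\phi_k,\qquad
w_{j,k+1}=w_{j,k}+\eta s_kg_{j,k}\,y_k,\qquad
a_k\cdot\phi_k=0 .
\end{equation}

For $N=1$ and $a_0\ne0$, the last identity gives $\phi_k=0$ and $w_k\cdot y_k=0$. The output weight is then constant. With $c=\eta|a_0|/2$ we obtain
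\begin{equation}\label{one}
w_{k+1}=w_k+\operatorname{sgn}(a_0)\,c\,s_ky_k,\qquad
\|w_{k+1}\|^2=\|w_k\|^2+c^2\|y_k\|^2 .
\end{equation}
Writing $w=(w_z,w_u)$, the controller in this case is $u=-w_z\cdot z/w_u$ whenever $w_u\neq0$.

\section{Martingale stability analysis of ADHDP}

\subsection{Basics of the approach}

\begin{defin}
Let $\tau\le\infty$ be the total number of failures. The closed loop is \emph{ultimately safe} if $\tau<\infty$ almost surely.
\end{defin}

In an ultimately safe loop the critic weights are eventually constant. If failure means leaving a region and there is no time limit, then some trial keeps the state in that region forever.

Our basic tool says that a martingale cannot stay long inside a square-root boundary. The power law is due to (Breiman, 1967) for Brownian motion and random walks. We prove the martingale version that we need.

\begin{theorem}[Square-root barrier]\label{barrier}
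Let $R\ge1$ and $\kappa_R=e^{-R^2/2}/12$. There is $\varepsilon_R>0$ with the following property. Let $M_k$ be a martingale for a filtration $(\F_k)$, let $M_0$ and $Q_0>0$ be constants, and put
\[
Q_{k+1}=Q_k+\E[(M_{k+1}-M_k)^2\mid\F_k].
\]
If $|M_{k+1}-M_k|\le\varepsilon_R\sqrt{Q_0}$ for all $k$, then for every $\Lambda\ge1$,
\[
\Prob\Big(M_k^2\le R^2Q_k\text{ for all }k,\ \ \sup_kQ_k>\Lambda Q_0\Big)\le3\Lambda^{-\kappa_R}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa_R$, $\varepsilon=\varepsilon_R$ and $p_k=M_k/\sqrt{Q_k}$. We may assume $|p_0|\le R$. The function $\psi(p)=e^{p^2/2}$ satisfies $\psi''-p\psi'=\psi\ge1$.

Consider a step with $|p_k|\le R$. Put $\beta=(M_{k+1}-M_k)/\sqrt{Q_k}$ and $q=\E[\beta^2\mid\F_k]$, so that $|\beta|\le\varepsilon$ and $q\le\varepsilon^2$. Then
\[
p_{k+1}-p_k=\frac{p_k+\beta}{\sqrt{1+q}}-p_k=\beta-\frac{p_kq}{2}+O(\varepsilon q),
\]
where the implied constants depend only on $R$. This increment has conditional mean $-p_kq/2+O(\varepsilon q)$, second moment $q+O(\varepsilon q)$ and third absolute moment $O(\varepsilon q)$. For small $\varepsilon$, Taylor's formula gives
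\[
\E[\psi(p_{k+1})\mid\F_k]=\psi(p_k)+\frac q2\psi(p_k)+O(\varepsilon q)\ge\psi(p_k)+\frac q4 .
\]
We also take $\varepsilon$ so small that $\psi(p_{k+1})\le2\psi(R)$.

Let $Z_k=Q_k^\kappa\,(3\psi(R)-\psi(p_k))$. Since $(1+q)^\kappa\le1+\kappa q$ and $3\kappa\psi(R)=1/4$,
\[
\E[Z_{k+1}\mid\F_k]\le Q_k^\kappa(1+\kappa q)\Big(3\psi(R)-\psi(p_k)-\frac q4\Big)\le Z_k .
\]
Thus $Z_k$, stopped when $|p_k|$ first exceeds $R$, is a positive supermartingale with $Z_0\le3\psi(R)Q_0^\kappa$. On the event in the statement it is never stopped, and it exceeds $\psi(R)(\Lambda Q_0)^\kappa$. The maximal inequality for positive supermartingales completes the proof.
\end{proof}

\subsection{Preliminaries}

We now state the condition on the plant and prove four lemmas for the main theorem.

\begin{assumption}[Margin]\label{margin}
There are $K\in\R^m$ and $\delta>0$, unknown to the controller, such that $|u(t)-K\cdot z(t)|\ge\delta$ whenever a failure occurs at time $t$.
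\end{assumption}

\begin{remark}\label{scope}
Suppose that failure means $x(t+1)\notin\Omega$. Assumption \ref{margin} holds if the feedback $K\cdot z$ keeps $\Omega$ invariant under input errors smaller than $\delta$. The plant may be nonlinear and discontinuous, and so may the feedback, through the features $z$.

Another example is $x(t+1)=\mathsf Ax+\mathsf Bu+d$ with failure when $|\mathsf Cx(t+1)|>1$. Let $\mathsf{CB}\ne0$ and $\mathsf K=-\mathsf{CA}/\mathsf{CB}$, and suppose that $\mathsf A+\mathsf{BK}$ is stable. Let $x(0)$ and $d$ be bounded, with $|\mathsf Cd|\le1/2$. A failure requires $|u-\mathsf Kx|>1/(2|\mathsf{CB}|)$. At all other steps $|u-\mathsf Kx|\le3/(2|\mathsf{CB}|)$, so the state stays in a fixed ball and $z$ can be a multiple of $x$. This covers minimum-phase plants of relative degree one with unknown control direction.
\end{remark}

Define
\begin{equation}\label{gamma}
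G=\sqrt{1+\|K\|^2},\qquad v=\frac{(-K,1)}{G},\qquad
\gamma=\frac{\delta}{G(G+\delta)},\qquad A_k=\|a_k\|^2 .
\end{equation}
Here $v$ is a unit vector and $0<\gamma<1$. In the four lemmas, Assumptions \ref{sym}--\ref{margin} hold and $a_0\ne0$.

\begin{lemma}\label{L1}
For all $k$ we have $A_{k+1}=A_k+\eta^2\|\phi_k\|^2$. If trial $k$ fails, then
\[
|v\cdot y_k|\ge\gamma,\qquad
\|\phi_k\|^2+\|g_k\|^2\ge c_0:=\min\Big\{\frac12,\frac{A_0}{16N}\Big\}.
\]
\end{lemma}

\begin{proof}
The identity follows from $a_k\cdot\phi_k=0$.

At a failure with finite $u$, put $q=|u-K\cdot z|\ge\delta$. The triangle inequality gives $\sqrt{1+u^2}\le G+q$, so $|v\cdot y_k|\ge q/(G(G+q))\ge\gamma$. For infinite $u$ we have $|v\cdot y_k|=1/G\ge\gamma$.

Finally, some $j$ has $a_{j,k}^2\ge A_k/N\ge A_0/N$. For this $j$, either $\phi_{j,k}^2\ge1/2$ or $g_{j,k}^2\ge a_{j,k}^2/16$.
\end{proof}

Fix a large level $L$. Here and below, ``large'' means above a threshold that depends only on $\gamma$, $N$, $\eta$, $\|a_0\|$ and $\max_j\|w_{j,0}\|$. Define
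\[
T=\min\{k:A_k>L\}\le\infty,\qquad V_{j,k}=\eta^2\sum_{i<k\wedge T}g_{j,i}^2 .
\]
The quantity $V_{j,k}$ measures how much node $j$ has been trained. One trial raises $A_k$ by at most $\eta^2N$, so $A_{k\wedge T}\le2L$ for all $k$.

The next lemma shows that the updates of a hidden node are nearly orthogonal to its weights.

\begin{lemma}\label{L2}
For large $L$ and each $j$, the event
\[
E_j=\big\{\|w_{j,k\wedge T}\|^2\le3L^{9/8}+V_{j,k}\ \text{ for all }k\big\}
\]
has probability at least $1-2L^{-1/4}$.
\end{lemma}

\begin{proof}
From (\ref{rec}) and $\|y_i\|\le1$,
\[
\|w_{j,k\wedge T}\|^2\le\|w_{j,0}\|^2+2D_k+V_{j,k},\qquad
D_k=\eta\sum_{i<k\wedge T}s_i\,g_{j,i}\,w_{j,i}\cdot y_i .
\]
The function $\sigma$ is odd and is concave on $[0,\infty)$, so $|q\sigma'(q)|\le|\sigma(q)|$. For $i<T$ this gives $|g_{j,i}\,w_{j,i}\cdot y_i|\le\sqrt L\,|\phi_{j,i}|$. By Lemma \ref{L1}, the martingale $D_k$ satisfies
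\[
\E D_k^2\le L\,\E\sum_{i<k\wedge T}\eta^2\|\phi_i\|^2\le L\,\E A_{k\wedge T}\le2L^2 .
\]
Doob's inequality yields $\Prob(\sup_k|D_k|>L^{9/8})\le2L^{-1/4}$. For large $L$ we also have $\|w_{j,0}\|^2\le L^{9/8}$, and the claim follows.
\end{proof}

A single failure can add an amount of order $L$ to $V_{j,k}$. The next lemma shows that, with high probability, all failures before $T$ together add little more.

\begin{lemma}\label{L3}
Let $R=1/\gamma$. For large $L$ and each $j$,
\[
\Prob\big(E_j\cap\{V_{j,\infty}>L^{5/4}\}\big)\le9L^{-\kappa_R/8}.
\]
\end{lemma}

\begin{proof}
We apply Theorem \ref{barrier} to $M_k=v\cdot w_{j,k\wedge T}$ with $Q_0=3\gamma^2L^{9/8}$. For $k<T$ the increment is $\eta s_kg_{j,k}\,v\cdot y_k$. Its size is at most $\eta\sqrt L/2$, which is below $\varepsilon_R\sqrt{Q_0}$ for large $L$.

Lemma \ref{L1} gives
\[
Q_k\ge\gamma^2\big(3L^{9/8}+V_{j,k}\big).
\]
On $E_j$ we therefore have $M_k^2\le\|w_{j,k\wedge T}\|^2\le R^2Q_k$ for all $k$. If also $V_{j,\infty}>L^{5/4}$, then $\sup_kQ_k>Q_0L^{1/8}/3$. The probability of both events is at most $3(L^{1/8}/3)^{-\kappa_R}\le9L^{-\kappa_R/8}$.
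\end{proof}

It remains to treat failures that hardly train the hidden layer because it is saturated. At such a failure the output weights lie near one of finitely many hyperplanes, and the update moves them in a transversal direction. A discrete local-time estimate, in the manner of Tanaka's formula, limits the effect of these failures.

\begin{lemma}\label{L4}
Let $\lambda=L^{1/4}$, and let $S$ be the sum of $A_{k+1}-A_k$ over all $k<T$ with $\|g_k\|_1\le\lambda$. For large $L$,
\[
\E S\le6\cdot2^N\sqrt{2N}\,L^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $\chi(q)=q^2$ for $|q|\le3\lambda$, and $\chi(q)=6\lambda|q|-9\lambda^2$ otherwise. This function is convex, and $0\le\chi(q)\le6\lambda|q|$. Put
\[
H(a)=\sum_{b\in\{-1,1\}^N}\chi(b\cdot a).
\]
Since $a_k$ is a martingale, each term of $H(a_k)$ has a nonnegative expected increment given $\F_k$.

Suppose that trial $k$ fails and $\|g_k\|_1\le\lambda$. Let $b$ be the sign vector of $\phi_k$, with $b_j=1$ if $\phi_{j,k}=0$. Because $a_k\cdot\phi_k=0$,
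\begin{align*}
|b\cdot a_k|=|(b-\phi_k)\cdot a_k|&\le\sum_j|a_{j,k}|\,(1-|\phi_{j,k}|)\\
&\le\sum_j|a_{j,k}|\,(1-\phi_{j,k}^2)=2\|g_k\|_1\le2\lambda .
\end{align*}
Moreover $b\cdot a_{k+1}=b\cdot a_k+\eta s_k\|\phi_k\|_1$, and $\eta\|\phi_k\|_1\le\eta N\le\lambda$ for large $L$. Both possible values of $b\cdot a_{k+1}$ thus lie where $\chi$ is quadratic. Consequently
\[
\E[H(a_{k+1})-H(a_k)\mid\F_k]\ge\eta^2\|\phi_k\|_1^2\ge A_{k+1}-A_k .
\]
Trials without failure contribute nothing to $S$. Summing over $k<n\wedge T$ and letting $n\to\infty$, we obtain
\[
\E S\le\sup_n\E H(a_{n\wedge T})\le2^N\cdot6\lambda\sqrt N\sqrt{2L}.\qedhere
\]
\end{proof}

\subsection{Stability analysis of the closed loop}

\begin{theorem}[Main Theorem]\label{main}
Let both layers of the critic (\ref{critic}) be trained by (\ref{update}) from the binary failure signal, and let Assumptions \ref{sym}--\ref{margin} hold. Let $N\ge1$, $l_c>0$, $0<\alpha\le1$ and the initial weights be arbitrary, with $a_0\ne0$. Then the closed loop is ultimately safe. Moreover, with $\gamma$ from (\ref{gamma}), for all $n\ge1$,
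\begin{equation}\label{tail}
\Prob\Big(\tau+\sup_k\Big(\|a_k\|^2+\sum_j\|w_{j,k}\|^2\Big)>n\Big)\le Cn^{-\kappa},
\qquad \kappa=\frac{e^{-1/(2\gamma^2)}}{120}.
\end{equation}
The constant $C$ depends only on $\gamma$, $N$, $\alpha l_c$, $\|a_0\|$ and $\max_j\|w_{j,0}\|$.
\end{theorem}

\begin{proof}
Take $L$ large and $R=1/\gamma$. Let $E$ be the event that $E_j$ occurs and $V_{j,\infty}\le L^{5/4}$ for every $j$. By Lemmas \ref{L2} and \ref{L3},
\[
\Prob(E^c)\le N\big(2L^{-1/4}+9L^{-\kappa_R/8}\big).
\]

We first show that $T=\infty$ with high probability. An index $k<T$ with $\|g_k\|_1>\lambda$ adds at least $\eta^2\lambda^2/N$ to $\sum_jV_{j,\infty}$. On $E$ there are therefore at most $N^2L^{3/4}/\eta^2$ such indices. Together they raise $A_k$ by at most $N^3L^{3/4}$. On $E\cap\{T<\infty\}$ the remaining indices must supply the rest of the increase, so for large $L$,
\[
S\ge L-A_0-N^3L^{3/4}\ge L/2 .
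\]
Lemma \ref{L4} and Markov's inequality give
\[
\Prob(E\cap\{T<\infty\})\le12\cdot2^N\sqrt{2N}\,L^{-1/4}.
\]
Hence $E\cap\{T=\infty\}$ has probability at least $1-C_1L^{-\kappa_R/8}$, where $C_1$ depends only on $N$.

On this event, $A_k\le L$ and $\|w_{j,k}\|^2\le4L^{5/4}$ for all $j$ and $k$. Lemma \ref{L1} also gives
\[
c_0\eta^2\tau\le\eta^2\sum_k\big(\|\phi_k\|^2+\|g_k\|^2\big)\le L+NL^{5/4}.
\]
So the random variable in (\ref{tail}) is at most $C_2L^{5/4}$, where $C_2$ depends only on $N$, $\eta$ and $c_0$. Setting $n=C_2L^{5/4}$ proves (\ref{tail}) for large $n$, with $\kappa=\kappa_R/10$. Enlarging $C$ covers the other $n$. Letting $n\to\infty$ shows that $\tau<\infty$ almost surely.
\end{proof}

Assumption \ref{margin} requires the action at the failing step to be a wrong one. In pole balancing the signal arrives later, when the pole has already fallen. For one hidden node, sensor noise removes this restriction.

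\begin{theorem}[Delayed failure, one hidden node]\label{delayed}
Let $N=1$, $a_0\neq0$ and $w_0\ne0$, and let Assumptions \ref{sym} and \ref{act} hold. Suppose that
\begin{enumerate}
\item the actuator saturates, and a failure at time $t$ is determined by $x(t)$ alone;
\item $z(t)=h_0(x(t))+\xi(t)$, where, given the earlier trials and $x(0),d(0),\dots,\allowbreak d(t-1)$, the noise $\xi(t)$ has mean zero, a density, and covariance at least $\varsigma^2I$, with $0<\varsigma\le1$;
\item there are $K$ and $\delta>0$ such that no feedback $u=K'\cdot z$ with $\|K'-K\|<\delta$ ever fails.
\end{enumerate}
Then the closed loop is ultimately safe, and $\Prob(\tau>n)\le Cn^{-\kappa_R}$ for $n\ge1$. Here $R=1/(\varsigma\gamma)$ with $\gamma$ from (\ref{gamma}), and $C$ depends only on $R$, $\eta|a_0|$ and $\|w_0\|$.
\end{theorem}

\begin{proof}
Let $\mathcal H_k$ be generated by the earlier trials and the event that trial $k$ fails. This event is unchanged when the data are negated. By (\ref{one}), $M_k=v\cdot w_k$ is therefore an $(\mathcal H_k)$-martingale with increments at most $c$. We claim that when trial $k$ fails,
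\begin{equation}\label{var}
\E[(v\cdot y_k)^2\mid\mathcal H_k]\ge\varsigma^2\gamma^2 .
\end{equation}

First let $w_u\ne0$. The trial uses the gain $K'=-w_z/w_u$, and condition (3) gives $q:=\|K'-K\|\ge\delta$. Since $\sqrt{1+u^2}\le G+q$, at the failure time $t$ we have
\[
|v\cdot y_k|\ge\frac{|(K'-K)\cdot z(t)|}{G(G+q)} .
\]
Given the earlier trials, the event that the trial fails at time $t$ is determined by $x(0),d(0),\dots,d(t-1)$. By condition (2), the numerator has conditional mean square at least $\varsigma^2q^2$. Summing over $t$ gives (\ref{var}).

Now let $w_u=0$. Then $w_z\neq0$ by (\ref{one}), so $w_z\cdot z(t)\ne0$ almost surely. The only roots are $u=\pm\infty$, and $|v\cdot y_k|=1/G\ge\varsigma\gamma$. This proves the claim.

Let $\tau_k$ be the number of failures before trial $k$, and put $Q_0=\max\{\|w_0\|^2,c^2/\varepsilon_R^2\}$. By (\ref{var}) and (\ref{one}),
\[
Q_k\ge Q_0+c^2\tau_k/R^2,\qquad M_k^2\le\|w_0\|^2+c^2\tau_k\le R^2Q_k .
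\]
Theorem \ref{barrier} now gives $\Prob(\tau>n)\le3\big(1+c^2n/(R^2Q_0)\big)^{-\kappa_R}$.
\end{proof}

\subsection{Interpretation of the results}

In this regime the critic does not approximate the cost-to-go. Its output is zero at every visited state and action, whether or not a failure is near. The discount factor enters only through $\eta=\alpha l_c$, which explains why it needs no restriction. Even the sign of the reinforcement is irrelevant, since changing it only replaces $s_k$ by $-s_k$ in (\ref{rec}). Failures drive a random search, and the search stops when they do.

The bound (\ref{tail}) does not depend on the dimension $m$, even at a fixed width. This is a benefit of training the hidden layer. Suppose instead that this layer is frozen, that $N<m$, and that the action depends on the state only through the inputs of the hidden nodes. Choose a unit vector $e$ orthogonal to the state part of every $w_j$. Take $z=x$, $x(0)=\pm e$ and $x(t+1)=2(e\cdot x-u)e$, with failure on leaving the unit ball. The actor treats $e$ and $-e$ alike, so oddness gives $u=0$, and every trial fails. Yet Assumption \ref{margin} holds with $K=e$ and $\delta=1/2$, so the fully trained critic succeeds from the same initial weights.

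The exponent $\kappa$ is very small for small margins. This is a property of the algorithm: only the numerical constants in $\kappa$ can be improved.

\begin{proposition}\label{sharp}
For every $0<\gamma\le1/25$ there is an instance of Theorem \ref{main}, with $N=1$ and $m=2$, in which $\Prob(\tau>n)\ge\frac12n^{-\kappa'}$ for all integers $n\ge1$, where $\kappa'=4e^{-1/(320\gamma^2)}$.
\end{proposition}

\begin{proof}
Let $\delta=\gamma/(1-\gamma)\le1/24$. Take $z=x$ and $x(t+1)=(u/\delta,0)$, with failure on leaving the closed unit disc. Assumption \ref{margin} holds with $K=0$, and (\ref{gamma}) returns the given $\gamma$. Put $b=2\delta/\sqrt{1+4\delta^2}$, and choose $w_0$ with $\|w_0\|=c$ and $w_u=cb/2$.

As long as $0<w_u^2\le\|w\|^2/2$, some unit vector $x$ produces $|u|=2\delta$. Start the trial from $\pm x$ with equal probabilities. It fails at once, with $\|y\|=1$. By (\ref{one}), after $k$ such trials $\|w\|^2=c^2(k+1)$ and $w_u=cb(S_k+\frac12)\neq0$, where $S_k$ is a simple random walk. The construction therefore continues while
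\begin{equation}\label{cont}
|S_k+\tfrac12|\le4\beta\sqrt{k+1},\qquad\beta=\frac1{12\delta}\ge2 .
\end{equation}
Once it cannot continue, start all trials from $0$.

Split the steps of the walk into blocks $2^i,\dots,2^{i+1}-1$. By the maximal form of Hoeffding's inequality, the partial sums within block $i$ stay within $\pm\beta2^{i/2}$ with probability at least $1-q$, where $q=2e^{-\beta^2/2}\le1/2$. If this happens in every block that meets $[1,n]$, then $|S_k|\le3.5\beta\sqrt k$ for $k\le n$. This implies (\ref{cont}) for $k\le n$, and so $\tau>n$. The blocks are independent, hence
\[
\Prob(\tau>n)\ge(1-q)^{1+\log_2n}\ge\tfrac12n^{-2q}.
\]
Finally, $\beta^2/2=1/(288\delta^2)\ge1/(320\gamma^2)$.
\end{proof}

Restarts remove the heavy tail. In the setting of Theorem \ref{main}, choose an integer $n_0$ with $Cn_0^{-\kappa}\le1/2$, and restore the initial weights after every $n_0+1$ failures. Each such run succeeds with conditional probability at least $1/2$. The expected total number of failures is then at most $2(n_0+1)$, in every dimension.

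\section{Case studies}

We apply the results to the two plants simulated in (Sokolov et al., 2015), with an exact actor and a failure signal in both cases.

\subsection{Linear problem}

Consider
\begin{equation}\label{lin}
x(t+1)=1.25\,x(t)+u(t),
\end{equation}
with $z=x$, failure when $|x(t+1)|>1$, and no time limit. Each trial starts from a nonzero state in $[-1,1]$ with a symmetric distribution. Assumption \ref{margin} holds with $K=-1.25$ and $\delta=1$. By Theorem \ref{main}, a critic of any width with $a_0\neq0$ almost surely reaches a trial that stays in $[-1,1]$ forever. Even here the wait can have infinite mean.

For $N=1$ write $w=\|w\|(\sin\theta,\cos\theta)$, so that $u=-x\tan\theta$. A trial fails unless $\tan\theta\in[1/4,9/4]$. Call the angles with this property safe.

\begin{proposition}\label{mean}
In this example let $N=1$ and $0<c\le\|w_0\|/10$, and let $\theta_0$ be at distance more than $0.01$ from the safe angles. Then there is $c_1>0$ with $\Prob(\tau>n)\ge c_1/n$ for all integers $n\ge1$. In particular $\E\tau=\infty$.
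\end{proposition}

\begin{proof}
The unsafe angles form open intervals of length $\pi-\arctan(32/25)$, which lies between $2.233$ and $2.235$. Let $\bar\theta$ be the midpoint of the interval containing $\theta_0$. Put $\nu=1.41$, so that $2.228<\pi/\nu<2.229$. Then $I=\{\theta:\nu|\theta-\bar\theta|<\pi/2\}$ contains $\theta_0$ and consists of unsafe angles. Let $T_I$ be the first $k$ with $\theta_k\notin I$. We have $\tau\ge T_I$.

By (\ref{one}), a failure turns $w_k$ by $\pm\epsilon_k$ with equal probabilities and divides its norm by $\cos\epsilon_k$. Here $\tan\epsilon_k=c\|y_k\|/\|w_k\|\le0.1$. For $Y_k=\|w_k\|^2\cos\nu(\theta_k-\bar\theta)$ and $k<T_I$ this gives
\[
\E[Y_{k+1}\mid\F_k]=Y_k\,\frac{\cos\nu\epsilon_k}{\cos^2\epsilon_k}\ge Y_k ,
\]
because for $0\le\epsilon\le0.1$,
\[
\cos\nu\epsilon\ge1-0.995\,\epsilon^2\ge1-\epsilon^2+\epsilon^4/3\ge\cos^2\epsilon .
\]
The angle overshoots $I$ by at most $0.1$, so $Y_{T_I}\le0$ when $T_I<\infty$. Therefore
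\[
0<Y_0\le\E Y_{n\wedge T_I}\le(\|w_0\|^2+c^2n)\,\Prob(T_I>n).\qedhere
\]
\end{proof}

For the values $\alpha=0.9$ and $l_c=0.1$ used in (Sokolov et al., 2015), the condition on $c$ holds whenever $0<|a_0|\le2\|w_0\|$. The final weights satisfy $\|w\|^2\ge c^2\gamma^2\tau$, so they have infinite mean square. Thus the probabilistic bound on the weights in (\ref{tail}) cannot be replaced by a deterministic ultimate bound.

\subsection{The cart-pole balancing problem}

Consider the frictionless cart-pole with its four-dimensional state $x$, and hold the force constant over steps of $0.02$ s. A failure occurs when the angle exceeds $12^\circ$ or the position exceeds $2.4$ m in absolute value. Let the force be the command $u$, saturated at $\pm10$ N. Let $z=x/(2\max\{1,\|x\|\})+\xi$, with independent noise uniform on a ball of radius at most $1/2$. The equations of motion are odd, so Assumption \ref{sym} holds for symmetric random starts. Conditions (1) and (2) of Theorem \ref{delayed} also hold.

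The linearization at the upright position is controllable and has real eigenvalues, so it remains controllable after sampling. Choose a stabilizing gain $K$ and a quadratic Lyapunov function for it. A small sublevel set of this function lies inside the allowed region. It is invariant for all gains near $K$ when the noise is small enough. Hence condition (3) holds if the noise and the initial states are sufficiently small.

Under these conditions, ADHDP with an exact actor and one hidden node almost surely learns to keep the pole up and the cart on the track forever. This holds for all initial weights with $a_0\ne0$ and $w_0\ne0$, and for every learning rate and discount factor. We have not verified condition (3) for the two-valued force $\pm10$ N used in the original simulations.

\section{Discussion and Conclusions}

We have analyzed ADHDP with a failure signal, scaled critic inputs and an exact actor on symmetric single-input plants. The findings in this setting are as follows.

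\begin{itemize}
\item Under a margin condition, gradient descent in both layers of a critic of any width, started with a nonzero output layer, almost surely ends the failures. The critic weights are bounded as a consequence, and the tail bound does not depend on the dimension.
\item With one hidden node and noisy sensors, delayed failures also end, provided some ball of linear gains is safe.
\item The mechanism is a perceptron with guessed labels. It does not estimate the cost-to-go, and without restarts its expected number of failures can be infinite. A successful balancing experiment is therefore not by itself evidence that the Bellman equation has been approximated.
\end{itemize}

We have not treated an actor with finitely many internal iterations, several inputs, several trained hidden layers, or delayed failure with $N\ge2$. The last case needs a new idea, because a failure without a margin can lengthen $w_j$ without moving $v\cdot w_j$, and the proof of Lemma \ref{L3} then breaks down.

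\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ashby, W. R. (1952). \emph{Design for a Brain}. Chapman \& Hall.

Barto, A. G., Sutton, R. S., \& Anderson, C. W. (1983). Neuronlike adaptive elements that can solve difficult learning control problems. \emph{IEEE Trans. Syst. Man Cybern.}, 13, 834--846.

Becker, A., Kumar, P. R., \& Wei, C.-Z. (1985). Adaptive control with the stochastic approximation algorithm: geometry and convergence. \emph{IEEE Trans. Automat. Control}, 30, 330--338.

Brandfonbrener, D., \& Bruna, J. (2020). Geometric insights into the convergence of nonlinear TD learning. \emph{ICLR}. arXiv:1905.12185.

Breiman, L. (1967). First exit times from a square root boundary. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol. 2, part 2, 9--16.

Brutzkus, A., Globerson, A., Malach, E., \& Shalev-Shwartz, S. (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}. arXiv:1710.10174.

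Cai, Q., Yang, Z., Lee, J. D., \& Wang, Z. (2019). Neural temporal-difference learning converges to global optima. \emph{NeurIPS}.

Fairbank, M., \& Alonso, E. (2012). The divergence of reinforcement learning algorithms with value-iteration and function approximation. \emph{IJCNN}. arXiv:1107.4606.

Lewis, F. L., Ye\c{s}ildirek, A., \& Liu, K. (1996). Multilayer neural-net robot controller with guaranteed tracking performance. \emph{IEEE Trans. Neural Netw.}, 7, 388--399.

Liu, F., Sun, J., Si, J., Guo, W., \& Mei, S. (2012). A boundedness result for the direct heuristic dynamic programming. \emph{Neural Networks}, 32, 229--235.

M\aa rtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6, 87--91.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. \emph{Proc. Symp. Mathematical Theory of Automata}, 615--622.

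Nussbaum, R. D. (1983). Some remarks on a conjecture in parameter adaptive control. \emph{Systems Control Lett.}, 3, 243--246.

Osinenko, P. (2026). Continuous-time critic as a Lyapunov function: projected adaptation and cart-pole stabilization. arXiv:2610.09988.

Osinenko, P., Yaremenko, G., \& Osokin, I. (2021). A note on stabilizing reinforcement learning. arXiv:2111.12316.

Patil, O. S., Le, D. M., Greene, M. L., \& Dixon, W. E. (2022). Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network. \emph{IEEE Control Syst. Lett.}, 6, 1855--1860.

Settai, H., Kozuno, T., \& Ito, S. (2026). On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014.

Si, J., \& Wang, Y.-T. (2001). Online learning control by association and reinforcement. \emph{IEEE Trans. Neural Netw.}, 12, 264--276.

Sokolov, Y., Kozma, R., Werbos, L. D., \& Werbos, P. J. (2015). Complete stability analysis of a heuristic approximate dynamic programming control design. \emph{Automatica}, 59, 9--18. arXiv:1308.3282.

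Werbos, P. J. (1992). Approximate dynamic programming for real-time control and neural modeling. In \emph{Handbook of Intelligent Control}. Van Nostrand Reinhold.

Werbos, P. J. (1998). Stable adaptive control using new critic designs. arXiv:adap-org/9810001.

Yakubovich, V. A. (1966). Recurrent finitely convergent algorithms for solving systems of inequalities. \emph{Soviet Math. Dokl.}, 7, 300--304.

Zhao, Q., Si, J., \& Sun, J. (2020). Online reinforcement learning control by direct heuristic dynamic programming: from time-driven to event-driven. arXiv:2006.08938.
\par}

\end{document}
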